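\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bits}{\mathsf{B}}
\newcommand{\Size}{\mathsf{S}}
\newcommand{\Run}{\mathrm{Run}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ld}{ld}

\title{\textbf{The Memory Cost of a Linear Filter:\\ Linear Recurrences Are Optimal\\ Among All Recurrent Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many bits must a recurrent model carry between steps to apply a given linear filter to Gaussian white noise? We answer this question for every square-summable filter, with any number of channels, at every level of mean-square error, and over all architectures. The answer is the number of real neurons in the smallest \emph{linear pyramid} with that error, where a pyramid is a linear recurrence that summarizes dyadic blocks of the past. The equivalence holds up to a factor $1+\eta$ in the error and a factor depending only on $\eta$ in the memory, and the optimum is attained by a linear recurrence with rounding. On these tasks, nonlinearity, gating and depth therefore save at most a constant factor of memory. As consequences, recalling the position $K$ steps back at resolution $w\le K$ costs $\Theta(K/w+\log K)$ bits, and power-law memory with error $L$ costs $\Theta(\log^3(1/L))$ bits.
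\end{abstract}

\section{Introduction}

A recurrent sequence model compresses its past into a state of fixed size. In state-space models the update of this state is linear~\citep{gu2022}, and recent architectures add input-dependent gates and many layers~\citep{gu2024}. A basic problem is to determine how large the state has to be for a given task, and how much the choice of architecture matters.

\citet{francois2025} studied a clean instance. A linear time-invariant recurrence of dimension $S$, asked to reproduce the white-noise input it saw $K$ steps earlier, has mean-square error at least $1-S/(K+1)$. Their near-optimal filter spreads its weight over about $K/S$ positions, and they interpret this as an uncertainty principle. Two questions remain. Is the limitation due to linearity, or to recurrence itself? And what takes the place of $K/S$ for other target filters?

For nonlinear models, dimension is the wrong resource, because one real number can encode the whole past. We count bits instead, and consider all models of the form
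\begin{equation}\label{eq:model}
x_t=f_t(x_{t-1},u_t,\xi)\in\{0,1\}^b,\qquad \hat y_t=g_t(x_t,\xi),
\end{equation}
where $f_t$ and $g_t$ are arbitrary measurable maps and $\xi$ is a random seed. At finite precision this covers gated networks, deep selective state-space models, and transformers with a bounded cache.

The usual lower bounds for~\eqref{eq:model} cut the sequence at one time and count what has to cross the cut. They miss the cost of \emph{updating} the state. A running sum can be described to constant relative accuracy with $O(1)$ bits, but maintaining it for $K$ steps takes $\Omega(\log K)$ bits~\citep{bgw2020}. The usual upper bounds round a linear recurrence, and pay such a logarithm for every coordinate. We close the gap between the two, for all filters.

\paragraph{Contributions.}
\begin{enumerate}
\item We show that any $b$-bit model can be replaced by a linear pyramid with $O(b)$ real neurons and nearly the same error (Theorem~\ref{thm:lower}).
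\item We show that any linear pyramid with $S$ real neurons can be replaced by a rounded linear recurrence with $O(S)$ bits and nearly the same error (Theorem~\ref{thm:upper}). No logarithm of the horizon or of the accuracy is lost in either direction. Both results extend to autoregressive inputs, with an additive logarithmic term.
\item We deduce that the optimal memory is given, up to the same kind of factors, by an explicit semidefinite program, and we evaluate it for delayed windows, exponential filters and power laws (Corollaries~\ref{cor:sdp}--\ref{cor:power}).
\end{enumerate}
For delayed recall, the result is an uncertainty principle that does not refer to an architecture:
\begin{center}
\textit{Looking $K$ steps back at resolution $w\le K$ takes $\Theta(K/w+\log K)$ bits of state,\\ whether or not the recurrence is linear.}
\end{center}

\section{Notation and Main Results}

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

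\paragraph{Recurrent models.} The inputs $u_1,u_2,\dots$ are independent standard Gaussian vectors in $\R^m$. The target is a filter $d=(d_i)_{i\ge0}$, with $d_i\in\R^{p\times m}$ and $\|d\|^2=\sum_i\|d_i\|_F^2<\infty$. Its output is $y_t=\sum_{i<t}d_iu_{t-i}$. In~\eqref{eq:model}, $x_0$ is fixed and $\xi$ is independent of the inputs. The \emph{loss} of a model is
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\|y_t-\hat y_t\|^2 ,
\]
and $\Bits_d(L)$ is the least $b$ for which some model has loss at most $L$.\footnote{Allowing a skip connection $\hat y_t=g_t(x_{t-1},u_t,\xi)$ gives the same problem for the filter $(d_{i+1})_{i\ge0}$, since $u_t$ is independent of the past. Only the persistent state is counted, not parameters or computation.}

\paragraph{Linear pyramids.} Write $u_{(s,t]}=(u_t,\dots,u_{s+1})$. A pyramid computes a summary $z^j_t\in\R^{r_j}$ of each dyadic block $(t-2^j,t]$, where $2^j$ divides $t$, using one matrix per level:
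\[
z^0_t=A_0u_t,\qquad z^{j+1}_t=A_{j+1}\begin{pmatrix}z^j_t\\ z^j_{t-2^j}\end{pmatrix}.
\]
The binary digits of $t$ split $(0,t]$ into dyadic blocks, at most one per level, with the smallest block most recent. The state at time $t$ consists of the summaries of these blocks, and the readout is linear. The \emph{size} of the pyramid is $S=\sum_jr_j$. Thus a pyramid is a linear recurrence of dimension $S$ whose matrices are periodic in time and independent of the input.

The summary $z^j_t$ is a linear function of $u_{(t-2^j,t]}$. Let $P_j$ be the orthogonal projector onto the row space of that function. Then
\begin{equation}\label{eq:nested}
P_{j+1}\preceq P_j\oplus P_j .
\end{equation}
Conversely, any projectors satisfying~\eqref{eq:nested} come from a pyramid with $r_j=\rank P_j$, so we identify the two. The nonzero levels are $0,\dots,J-1$ for some $J\le S$. The best readout applies $d$ to the projected blocks. For each $a<2^j$, the state holds a level-$j$ block that ended $a$ steps ago during a fraction $2^{-j-1}$ of the time. The loss of the pyramid is therefore
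\begin{equation}\label{eq:pyrloss}
\sum_{j\ge0}2^{-j-1}\|D_j(I-P_j)\|_F^2,\qquad D_j=(d_{a+i})_{0\le a,i<2^j}.
\end{equation}
Let $\Size_d(L)$ be the least size of a pyramid with loss at most $L$. This quantity involves only linear algebra over the reals.

\begin{theorem}[Main result]\label{thm:main}
For all $m,p$, every filter $d$, every $L>0$ and every $\eta\in(0,1]$,
\[
\Size_d\big((1+\eta)L\big)\le\frac C\eta\log^2\!\Big(\frac2\eta\Big)\,\Bits_d(L),
\qquad
\Bits_d\big((1+\eta)L\big)\le\frac C\eta\log\!\Big(\frac2\eta\Big)\,\Size_d(L).
\]
\end{theorem}

Some slack in the loss is necessary. For the shift by $K$, storing one sign every $K+1$ steps gives loss below $1$ with a single bit. A pyramid with loss below $1$ needs more than $\log_2K$ levels.

\paragraph{Hankel notation.} Let $\mathcal H=\ell^2(\mathbb N;\R^p)$ be the space of present and future outputs, with shift $(Zh)_a=h_{a+1}$. The effect of the last $2^j$ inputs on these outputs is $H_j=(d_{a+i})_{a\ge0,\,0\le i<2^j}$, and $H_{j+1}=[H_j,\ Z^{2^j}H_j]$. For symmetric finite-rank operators on $\mathcal H$, put
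\[
\T_jX=X+Z^{2^j}X(Z^{2^j})^\top,\qquad \ell_j(X)=\sum_{a<2^j}\tr X_{aa},\qquad
\mathcal E\big((X_j)_j\big)=\sum_{j\ge0}2^{-j-1}\ell_j(X_j).
\]
The operators $\Sigma_j=H_jH_j^\top$ satisfy $\Sigma_{j+1}=\T_j\Sigma_j$, and~\eqref{eq:pyrloss} equals $\mathcal E((\Sigma_j-H_jP_jH_j^\top)_j)$.

We will use one identity repeatedly. Suppose $Y_0=\Delta_0$ and $Y_{j+1}=\T_jY_j+\Delta_{j+1}$. Since $\tr\T_jY=2\tr Y-\ell_j(Y)$, induction gives
\begin{equation}\label{eq:cons}
\sum_{j<J}2^{-j-1}\ell_j(Y_j)+2^{-J}\tr Y_J=\sum_{j\le J}2^{-j}\tr\Delta_j .
\end{equation}
Take $Y=\Sigma$ and note that $2^{-J}\tr\Sigma_J\to0$. We get $\mathcal E(\Sigma)=\|d\|^2$, and the loss of a pyramid with $J$ levels is at least
\begin{equation}\label{eq:depth}
2^{-J}\tr\Sigma_J=\sum_{i\ge0}\min\Big(1,\frac{i+1}{2^J}\Big)\|d_i\|_F^2\ \ge\ 2^{-J}\|d\|^2 .
\end{equation}

\paragraph{Overview.} Section~\ref{sec:lower} proves the first inequality of Theorem~\ref{thm:main} and Section~\ref{sec:upper} the second. Section~\ref{sec:examples} treats examples. Proofs that are only outlined in the text are given in full in the appendices.

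\section{Related Works}

\textbf{Memory of recurrent networks.} The closest work on linear recurrences is that of \citet{francois2025}. \citet{song2026} shows that a power-law target $i^{-\alpha}$, $\alpha>1$, needs a linear time-invariant state of dimension $\Theta(\log^2(1/L))$, and gives a separate obstruction for contractive nonlinear models. Both papers count real coordinates. Bounds in bits for arbitrary recurrences are known for copying and associative recall~\citep{jelassi2024,arora2024}; they use a single cut of the sequence.

\medskip\noindent
\textbf{Streaming algorithms.} \citet{bgw2020} proved that the majority of $K$ random bits needs $\Omega(\log K)$ bits of memory, with extensions to many copies; \citet{braverman2024} treat several passes. From this work we take the idea of measuring what the current state says about earlier inputs, \emph{given an earlier state}. Lemma~\ref{lem:profile} is a matrix form of that idea. Other results concern particular tasks, such as mean estimation~\citep{wu2026}, window counts of random bits~\citep{feng2026}, and windowed or decayed sums of worst-case streams~\citep{benbasat2016,cohen2006}. \citet{li2014} showed that turnstile algorithms can be made linear at a logarithmic cost, assuming correctness on arbitrarily long worst-case streams. We are not aware of an earlier constant-factor characterization for general filters on random inputs.

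\medskip\noindent
\textbf{Quantization and source coding.} \citet{cuff2009} and \citet{yang2017} study the transmission of a Gaussian sum along a line or a tree. The latter show that the errors made at successive nodes add up, a principle that we also use. In sequential rate-distortion theory~\citep{tanaka2017}, communication is limited but memory is not. Round-off noise in time-invariant filters was analyzed by \citet{mullis1976}. Our construction uses subtractive dither~\citep{zamir1992} and is a form of successive refinement~\citep{equitz1991}.

\medskip\noindent
\textbf{Hierarchical states.} Pyramids combine the data structure of \citet{fenwick1994} with the nested bases of hierarchical matrices~\citep{chandrasekaran2006}. Related designs appear in fast convolution~\citep{lubich2002}, clockwork RNNs~\citep{koutnik2014} and log-linear attention~\citep{guo2025}. Our contribution is their optimality. The reduction of rank by counting positive eigenvalues in Lemma~\ref{lem:round} is in the spirit of \citet{aak1971}.

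\section{Lower Bound}\label{sec:lower}

\subsection{White Noise}

\begin{theorem}[Lower bound, white noise]\label{thm:lower}
If a $b$-bit model has loss at most $L$, then for every $\eta\in(0,1]$ some pyramid of size at most $C\eta^{-1}\log^2(2/\eta)\,b$ has loss at most $(1+\eta)L$.
\end{theorem}

If $b=0$ then $L\ge\|d\|^2$ and the empty pyramid works, so assume $b>0$. The proof rests on four lemmas, proved in Appendix~\ref{app:lower}. Only the first refers to the model. It describes what the model forgets about a block of $2^j$ inputs while reading that block.

\begin{lemma}[Forgetting matrices]\label{lem:profile}
There are matrices $0\preceq W_j\preceq I$, indexed by the lags $0\le i<2^j$ and the input channels, with the following properties.
\begin{enumerate}
\item[(a)] $W_{j+1}\succeq W_j\oplus W_j$.
\item[(b)] The operators $V_j=H_jW_jH_j^\top$ satisfy $\mathcal E(V)\le L$.
\item[(c)] Let $k\ge1$. Let $W_j^{[k]}$ be the principal submatrix of $W_j$ on the lags $i\ge2^{j-k}$ if $j\ge k$, and all of $W_j$ if $j<k$. Then $\sum_j-\log\det W_j^{[k]}\le 2kb\log2$.
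\end{enumerate}
\end{lemma}

By (a), $V_{j+1}\succeq\T_jV_j\succeq V_j$. We think of $\Sigma_j$ as signal and $V_j$ as noise. The next lemma says that, once a small floor is added, the noise grows geometrically with the level. There are only $O(b)$ exceptional directions over all levels together. Put $\theta_0=L/b$.

\begin{lemma}[Noise grows]\label{lem:growth}
Let $N_j=V_j+2^j\theta_0I$, and let $q_j$ be the number of negative eigenvalues of $N_{j+1}-\frac32N_j$. Then $\sum_jq_j\le17b$.
\end{lemma}

For the signal to stay above a growing noise, the state must hold new information about the older part of each longer block. Property (c) limits the total amount of such information. This gives the central estimate.

\begin{lemma}[Few directions are remembered]\label{lem:count}
Let $0<\delta\le1/4$ and $G_j=\Sigma_j-(1+3\delta)V_j$. For $0<\theta\le\theta_0$, the operators $2^{-j}G_j$, $j\ge0$, have in total at most
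\[
R(\theta)=\frac{Cb}{\delta}\,\log\frac1\delta\,\log\frac{\theta_0}{\delta\theta}
\]
eigenvalues larger than $2\theta$.
\end{lemma}

The last lemma turns such a count into nested subspaces.

\begin{lemma}[From eigenvalues to pyramids]\label{lem:round}
Let $G_j$ be any symmetric finite-rank operators with $G_0\preceq\Sigma_0$ and $G_{j+1}\preceq\T_jG_j$. Let $\kappa_1\ge\kappa_2\ge\cdots$ list the positive eigenvalues of all the $2^{-j}G_j$. For every integer $S\ge0$, some pyramid of size at most $S$ has loss at most $\mathcal E(\Sigma-G)+\sum_{i>S}\kappa_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta=\eta/4$ and $G_j$ as in Lemma~\ref{lem:count}. These operators satisfy the hypotheses of Lemma~\ref{lem:round}, and $\mathcal E(\Sigma-G)\le(1+3\delta)L$. Let $\theta_1=c\delta^3\theta_0$, and let $S$ be the number of $\kappa_i$ above $2\theta_1$. If the universal constant $c$ is small enough, then
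\[
\sum_{i>S}\kappa_i\le2\int_0^{\theta_1}R(\theta)\,d\theta\le4\theta_1R(\theta_1)\le\delta L .
\]
Lemma~\ref{lem:round} gives loss at most $(1+4\delta)L$, and $S\le R(\theta_1)\le Cb\,\delta^{-1}\log^2(1/\delta)$.
\end{proof}

\subsection{Autoregressive Inputs}

Following \citet{francois2025}, we also consider the scalar input $u_t=\rho u_{t-1}+\sqrt{1-\rho^2}\,\varepsilon_t$, where $0\le\rho<1$, $u_0=0$, and $\varepsilon$ is Gaussian white noise. Let $\Bits^\rho_d(L)$ be the optimal number of bits for this input. The target is $y=\tilde d*\varepsilon$, where $\tilde d$ is the convolution of $d$ with $(\sqrt{1-\rho^2}\,\rho^i)_{i\ge0}$. For $0<L\le\|\tilde d\|^2$ and $\eta\in(0,1]$, set
\[
\beta=\log\frac{2\|\tilde d\|^2}{\eta(1-\rho)L},\qquad C_\eta=\frac C\eta\log^2\frac2\eta .
\]
Up to a constant, $\beta$ is the cost of storing one input sample accurately.

\begin{theorem}[Lower bound, autoregressive input]\label{thm:lowerAR}
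$\Size_{\tilde d}((1+\eta)L)\le C_\eta\big(\Bits^\rho_d(L)+\beta\big)$.
\end{theorem}

The proof applies the preceding argument to the pair $(x_t,u_t)$, viewed as a state driven by $\varepsilon$; see Appendix~\ref{app:AR}.

\paragraph{Remark.} Suppose that a centered stationary Gaussian input has spectral density between $\gamma_-I$ and $\gamma_+I$, with $\gamma_->0$. Then its optimal memory at loss $L$ lies between $\Bits_d(L/\gamma_-)$ and $\Bits_d(L/\gamma_+)$. Indeed, a model can raise the spectrum of its input by adding a Gaussian process drawn from the seed, and subtract the filtered process from its output.

\section{Upper Bound}\label{sec:upper}

\begin{theorem}[Upper bound, white noise]\label{thm:upper}
If a pyramid of size $S$ has loss at most $L$, then for every $\eta\in(0,1]$ some model with at most $C\eta^{-1}\log(2/\eta)\,S$ bits has loss at most $(1+\eta)L$. The model is deterministic and time-invariant. Its state is a counter, an overflow flag, and a prefix-coded list of integers that are updated by affine maps and rounding.
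\end{theorem}

Rounding each summary separately would require a precision that grows with the accuracy and with the number of levels. We instead store at each level only what is too large to fit into the level below, and pass the remainder down as if it were an earlier block of input. The costs of the levels then telescope, as do those of the digits of a counter.

\subsection{Construction of the Recurrence}

We may assume $S\ge1$. Let the pyramid have $J$ levels, and put
\[
X_j=H_jP_jH_j^\top,\qquad \Delta_0=\Sigma_0-X_0,\qquad\Delta_{j+1}=\T_jX_j-X_{j+1}.
\]
Then $\rank X_j\le r_j$, $X_J=0$ and $\Delta_j\succeq0$. Applying~\eqref{eq:cons} to $\Sigma-X$ gives
\begin{equation}\label{eq:budget}
\sum_j2^{-j}\tr\Delta_j\le L .
\end{equation}
Choose $n=2^k-1$ in $[6/\eta,13/\eta]$, and set $\theta=L/S$ and $\sigma_j=2^j\theta/n$. For $l$ consecutive blocks of level $j$, write $\T_{j,l}X=\sum_{i<l}Z^{i2^j}X(Z^{i2^j})^\top$. Then $\T_{j,2}=\T_j$ and $\T_{j,2l}=\T_{j+1,l}\T_j$.

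The model tracks $h_t=Zh_{t-1}+H_0u_t\in\mathcal H$, with $h_0=0$, whose first entry is $y_t$. It represents $h_t$ as a sum of centered random vectors of finite-rank covariance. Each vector is multiplied by $Z$ at every step, which costs nothing because its age is determined by $t$. There are three operations. Each uses fresh randomness from the seed, which we fix at the end of the proof.

\paragraph{Pad.} Add to a vector an independent Gaussian vector of prescribed covariance. Add the same Gaussian vector to an offset $o_t$. The offset is a function of $t$ and the seed.

\paragraph{Thin from $X+\Delta$ to $X$.} Given $v$ of covariance $X+\Delta$, keep $v'=X(X+\Delta)^+v+\zeta$, where $\zeta$ is Gaussian with covariance $X-X(X+\Delta)^+X$ and $^+$ denotes the pseudo-inverse. \emph{Discard} $v-v'$. The kept and discarded vectors are uncorrelated, with covariances $X$ and $\Delta$.

\paragraph{Split from $X'$ to $X$ at precision $\sigma$.} Let $v$ have covariance $X'\succeq X\succeq0$, and let $\Pi$ be the projector onto the range of $X'$. Pad $v$ with covariance $\sigma\Pi$ to get $w$. Choose coordinates on this range in which the covariance $X+\sigma\Pi$ is the identity and $X'+\sigma\Pi$ is diagonal, with entries $\mu_i\ge1$. With $\alpha_i=\sqrt{1-1/\mu_i}$ and $\omega_i$ uniform on $[0,1)$, compute
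\[
q_i=\big\lfloor\alpha_iw_i/\sqrt{12}+\omega_i\big\rfloor,\qquad s_i=\sqrt{12}\,\big(q_i+\tfrac12-\omega_i\big),\qquad z_i=\alpha_is_i .
\]
\emph{Store} the vector $z$ by writing down the integers $q_i$. Each error $s_i-\alpha_iw_i$ is uniform, centered, of variance $1$, and independent of the inputs and of all earlier randomness. Hence the $s_i$ are uncorrelated, have variances $\mu_i$, and are uncorrelated with $w-z$. It follows that $z$ has covariance $X'-X$ and $w-z$ has covariance $X+\sigma\Pi$. Thin $w-z$ to covariance $X$, and call the result the \emph{remainder}.

\paragraph{The recursion.} The routine $\Run_j$ receives a vector of covariance $X_j$, reads $n2^j$ inputs, and returns a vector of covariance $\T_{j,n+1}X_j$.

$\Run_0$ splits its argument from $X_0$ to $0$ at precision $\sigma_0$. At each of its $n$ steps, it thins $H_0u_t$ from $\Sigma_0$ to $X_0$ and splits the result in the same way. It then returns the sum of the $n+1$ stored vectors and erases them.

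$\Run_{j+1}$ proceeds as follows, with both splits at precision $\sigma_j$.
\begin{enumerate}
\item Pad the argument with $\Delta_{j+1}$. Split it from $\T_jX_j$ to $X_j$, and call $\Run_j$ on the remainder.
\item Split the returned vector from $\T_{j,n+1}X_j$ to $X_j$, and call $\Run_j$ on the remainder.
\item Add the two stored vectors to the returned vector and erase them. Thin the sum to $\T_{j+1,n+1}X_{j+1}$ and return it.
\end{enumerate}
In step 3, the three vectors have aged $2n$, $n$ and $0$ blocks of level $j$. Their covariances are the terms of $\T_{j,2n+2}X_j$ with $i=2n+1$, with $n<i\le2n$, and with $i\le n$. Their sum therefore has covariance $\T_{j+1,n+1}(X_{j+1}+\Delta_{j+1})$, and the thinning is well defined.

One \emph{epoch} is a call of $\Run_J$ on the zero vector, and lasts $T=n2^J$ steps. At time $t<T$ the output is the first entry of the sum of the stored vectors minus $o_t$. At time $T$ the output is $0$ and the model restarts.

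\begin{proof}[Proof of Theorem~\ref{thm:upper} (outline; see Appendix~\ref{app:upper})]
The discarded vectors are pairwise uncorrelated, so their energies add. By~\eqref{eq:budget} they total at most $(1+5/n)L$ per step. A split uses about $\sum_i(1+\log\mu_i)$ bits. The sum $\sum_i\log\mu_i$ is a difference of two log-determinants, and these differences telescope over the levels to $O(nkS)$. Finally, overflow has probability exponentially small in $S$, which suffices by~\eqref{eq:depth}.
\end{proof}

\subsection{Autoregressive Inputs}

Keeping a rounded copy of $u_{t-1}$ lets the model recover the innovations approximately. This gives the converse of Theorem~\ref{thm:lowerAR}, also proved in Appendix~\ref{app:AR}.

\begin{theorem}[Upper bound, autoregressive input]\label{thm:upperAR}
$\Bits^\rho_d((1+\eta)L)\le C_\eta\big(\Size_{\tilde d}(L)+\beta\big)$.
\end{theorem}

\subsection{Connection with Semidefinite Programming}

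The minimum over all architectures can now be replaced by a convex problem. Let $\mathsf R_d(L)$ be the infimum of $\sum_j\tr(\Sigma_j^+X_j)$ over finitely supported sequences satisfying
\[
0\preceq X_0\preceq\Sigma_0,\qquad 0\preceq X_{j+1}\preceq\T_jX_j,\qquad\mathcal E(\Sigma-X)\le L .
\]

\begin{corollary}\label{cor:sdp}
$\mathsf R_d(L)\le\Size_d(L)$ and $\Size_d((1+\eta)L)\le(1+1/\eta)\,\mathsf R_d(L)$. Hence Theorem~\ref{thm:main} holds with $\mathsf R_d$ in place of $\Size_d$, with factors depending only on $\eta$.
\end{corollary}

\begin{proof}
A pyramid gives the feasible point $X_j=H_jP_jH_j^\top$, and $\tr(\Sigma_j^+X_j)\le r_j$. Conversely, given a feasible point, apply Lemma~\ref{lem:round} to $G_j=(1+\eta)X_j-\eta\Sigma_j$. By Markov's inequality, $G_j$ has at most $(1+1/\eta)\tr(\Sigma_j^+X_j)$ positive eigenvalues.
\end{proof}

If $d$ is realized by a stable linear system with $N$ states, each $X_j$ is an $N\times N$ matrix. By~\eqref{eq:cons}, omitting the levels beyond $\log_2\big(\sum_i(i+1)\|d_i\|_F^2/(\eta L)\big)$ adds at most $\eta L$ to the loss. The size of the program is thus polynomial in $N$ and logarithmic in the horizon.

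\section{Examples}\label{sec:examples}

Here $m=p=1$ and the input is white. The proofs, in Appendix~\ref{app:examples}, need only estimates of singular values.

\begin{corollary}[Uncertainty principle]\label{cor:window}
Let $\|d\|=1$, with $d$ supported on the lags $K\le i<K+w$.
\begin{enumerate}
\item[(i)] If $K\ge1$, then $\Bits_d(1/2)\ge c\,(K/w+\log K)$.
\item[(ii)] If $d$ is constant on these lags, $K\ge0$ and $\frac1{2w}\le L\le\frac12$, then
\[
\Bits_d(L)\asymp\frac{K+w}{wL}+\log(K+w).
\]
\end{enumerate}
\end{corollary}

The term $K/w$ is the trade-off of \citet{francois2025}, now valid for every recurrent model. The logarithm is the cost of updating. It is paid once, not once per neuron. For $K=0$, a sliding-window sum costs $\Theta(1/L+\log w)$ bits.

\begin{corollary}[Decaying memory]\label{cor:power}\leavevmode
\begin{enumerate}
\item[(i)] If $d_i=\sqrt{1-a^2}\,a^i$ with $0\le a<1$, and $L\le1/2$, then $\Bits_d(L)\asymp\log\frac1{(1-a)L}$.
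\item[(ii)] If $d_i=(i+1)^{-\alpha}$ with $\alpha>1/2$, then $\Bits_d(L)=\Theta_\alpha(\log^3(1/L))$ as $L\to0$.
\end{enumerate}
\end{corollary}

Part (i) is the stationary Gaussian counterpart of the bound of \citet{bgw2020}. Part (ii) complements the dimension $\Theta(\log^2(1/L))$ found by \citet{song2026}: the cost in bits is larger by exactly one logarithm, for every architecture.

\section{Conclusion}

For linear filtering of Gaussian white noise, the number of bits needed by the best recurrent model and the number of neurons needed by the best linear pyramid agree up to a constant factor, given a small slack in the loss. The trade-off between range and resolution is therefore a property of recurrence itself. Gates and depth can give larger savings only on other kinds of tasks or inputs, or in other resources such as parameters and training time. We have not optimized the dependence on $\eta$. We also leave open whether a similar theorem holds uniformly over all input spectra, or for time-varying targets.

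\appendix

\section{Matrix Inequalities}

Every symmetric operator on $\mathcal H$ below is a multiple of the identity plus an operator of finite rank. Each computation involves finitely many of them, so it takes place in a finite-dimensional subspace containing the relevant ranges.

For $X\succeq0$, let $\ld X=\log\det(I+X)$. This function is monotone and $\ld(FF^\top)=\ld(F^\top F)$. For $Y\succeq0$ and $a\ge1$,
\begin{equation}\label{eq:ld}
\ld(X+Y)\le\ld X+\tr Y,\qquad \ld(aX)\le\ld X+(\rank X)\log a .
\end{equation}
Let $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$ be the singular values of $F$, and put
\[
\Lambda(F)=\sum_i\log^+\sigma_i(F)^2=\max_{l\ge0}\ \log\prod_{i\le l}\sigma_i(F)^2 ,
\]
where $\log^+=\max(\log,0)$. Horn's inequality states that $\prod_{i\le l}\sigma_i(FF')\le\prod_{i\le l}\sigma_i(F)\sigma_i(F')$ \citep[Section~3.3]{horn1991}. It gives
\begin{equation}\label{eq:horn}
\Lambda(FF')\le\Lambda(F)+\Lambda(F').
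\end{equation}

\section{Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:profile}}

For $s<t$, let $W(s,t)=\E\Cov(u_{(s,t]}\mid x_s,x_t,\xi)$. Then $0\preceq W(s,t)\preceq I$.

Fix $t_0<\dots<t_l$. Given $\xi$ and $x_{t_{i-1}}$, the pair $(u_{(t_{i-1},t_i]},x_{t_i})$ is independent of everything up to time $t_{i-1}$. Hence, given $\xi$ and all of $x_{t_0},\dots,x_{t_l}$, the blocks are independent, and the law of each depends only on $\xi$ and the states at its two ends. Further conditioning decreases the expected covariance, so
\begin{equation}\label{eq:super}
W(t_0,t_l)\succeq W(t_{l-1},t_l)\oplus\dots\oplus W(t_0,t_1).
\end{equation}
Define $W_j=\lim_N\frac1N\sum_{t=2^j}^NW(t-2^j,t)$, along a subsequence on which all these limits exist. Shifting $t$ by a fixed amount does not change the limits. Averaging~\eqref{eq:super} gives (a).

For (b), fix $J$ and $a<2^J$, and let $t\ge2^J$. Split $(t-a,t]$ according to the binary digits of $a$, so that digit $j$ gives the block of length $2^j$ ending at $t-a_j$, where $a_j=a\bmod2^j$. Let $D_{j,i}$ be the $i$th block row of $D_j$. The error at time $t$ is at least $\tr\E\Cov(y_t\mid x_t,\xi)$. Applying~\eqref{eq:super} to $W(0,t)$ and averaging over $t$, we get
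\[
L\ge\sum_{j:\ \text{digit $j$ of $a$ is }1}\tr\big(D_{j,a_j}W_jD_{j,a_j}^\top\big).
\]
For uniform $a$, digit $j$ equals $1$ with probability $1/2$, independently of $a_j$, which is uniform. So $L\ge\sum_{j<J}2^{-j-1}\tr(D_jW_jD_j^\top)$. Since $\tr(D_jW_jD_j^\top)=\ell_j(V_j)$, letting $J\to\infty$ proves (b).

For (c), let $s<s'\le t$. The block $u_{(s,s']}$ is standard Gaussian and independent of $(u_{(0,s]},\xi)$, and this pair determines $x_s$. The Gaussian law maximizes entropy for a given covariance. The conditional mutual information therefore satisfies
\[
I\big(u_{(s,s']};x_t\mid u_{(0,s]},\xi\big)\ge-\tfrac12\log\det\big(W(s,t)|_{(s,s']}\big).
\]
Fix $j_0<k$. The interval $(t-2^{j_0},t]$ and the intervals $(t-2^j,t-2^{j-k}]$, for $j=j_0+k,j_0+2k,\dots$, are disjoint. By the chain rule, the informations of those contained in $(0,t]$ sum to at most the entropy of $x_t$, which is at most $b\log2$. Keep finitely many $j$ and average over $t$, using the convexity and lower semicontinuity of $-\log\det$. This gives $\sum_{j\equiv j_0\ (\mathrm{mod}\ k)}-\log\det W_j^{[k]}\le2b\log2$. Summing over $j_0$ proves (c). \qed

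\subsection{Proof of Lemma~\ref{lem:growth}}

Let $U_j=V_j/(2^j\theta_0)$, $U_j'=Z^{2^j}U_j(Z^{2^j})^\top$ and $\phi_j=\ld U_j$. Write $U_j=FF^\top$. Let $F_1$ be the first $2^j$ block rows of $F$, and $F_2$ the rest. Then $F^\top F=F_1^\top F_1+F_2^\top F_2$ and $U'_j=F_2F_2^\top$, so~\eqref{eq:ld} gives
\[
\ld U_j'\ge\phi_j-\ell_j(U_j).
\]
From $V_{j+1}\succeq\T_jV_j$ we get $2(I+U_{j+1})-(I+U_j)\succeq I+U_j'$. Let $\nu_i$ be the eigenvalues of $(I+U_j)^{-1}(I+U_{j+1})$. They exceed $1/2$, and taking determinants gives
\[
\sum_i\log\nu_i=\phi_{j+1}-\phi_j,\qquad\sum_i\log(2\nu_i-1)\ge-\ell_j(U_j).
\]
The operator $N_{j+1}-\frac32N_j$ is a positive multiple of $(I+U_{j+1})-\frac34(I+U_j)$, so $q_j$ is the number of $\nu_i$ below $3/4$. The function $\log\frac{\nu^2}{2\nu-1}$ is nonnegative for $\nu>1/2$, and is at least $\log\frac98$ on $(1/2,3/4]$. Therefore
\[
q_j\log\tfrac98\le2(\phi_{j+1}-\phi_j)+\ell_j(U_j).
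\]
Now sum over $j$. We have $0\le\phi_j\le2^{-j}\tr\Sigma_j/\theta_0\to0$ and $\sum_j\ell_j(U_j)=2\mathcal E(V)/\theta_0\le2b$. The lemma follows because $2/\log(9/8)<17$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Let $k=\lceil\log_{3/2}(4\theta_0/(\delta^2\theta))\rceil$ and $\iota_j=-\log\det W_j^{[k]}$. Put
\[
M_j=V_j+2^j\theta I,\qquad\lambda=1+2\delta,\qquad\Phi_j=\Lambda\big(\lambda^{-1/2}M_j^{-1/2}H_j\big).
\]
Let $n_j$ be the number of eigenvalues of $M_j^{-1/2}\Sigma_jM_j^{-1/2}$ above $1+3\delta$. On the spectral subspace where $2^{-j}G_j>2\theta$, the quadratic form $\Sigma_j-(1+3\delta)M_j$ is positive definite. So it suffices to bound $\sum_jn_j$.

For $j<k$, write $H_j=(H_jW_j^{1/2})W_j^{-1/2}$. Since $V_j\preceq M_j$, inequality~\eqref{eq:horn} gives $\Phi_j\le\iota_j$. For $j\ge k$, we compare $\Phi_j$ with $\Phi_{j-k}$ in two steps.

\paragraph{Removing the old inputs.} Split the lags into the first $2^{j-k}$ and the rest, and let $Y=I\oplus W_j^{[k]}$. For $f=(f_1,f_2)$ we have $\|W_j^{1/2}(0,f_2)\|\le\|W_j^{1/2}f\|+\|f_1\|$. Hence $Y\preceq(1+\delta)W_j+(2+1/\delta)(I\oplus0)$, and
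\[
H_jYH_j^\top\preceq(1+\delta)M_j+\frac2\delta\,\Sigma_{j-k}.
\]
Let $\nu_i=\sigma_i(M_j^{-1/2}H_{j-k})^2$. It follows that
\[
\sigma_i\big(\lambda^{-1/2}M_j^{-1/2}H_jY^{1/2}\big)^2\le\frac{(1+\delta)+\delta\cdot2\nu_i/\delta^2}{1+2\delta}\le\max\Big(1,\frac{2\nu_i}{\delta^2}\Big).
\]
Since $\Lambda(Y^{-1/2})=\iota_j$, two applications of~\eqref{eq:horn} give
\begin{align}
\Phi_j&\le\iota_j+\Lambda\big(\sqrt2\,\delta^{-1}M_j^{-1/2}H_{j-k}\big)\notag\\
&\le\iota_j+\Lambda\big(2\delta^{-1}M_j^{-1/2}M_{j-k}^{1/2}\big)+\Lambda\big(2^{-1/2}M_{j-k}^{-1/2}H_{j-k}\big).\label{eq:three}
\end{align}

\paragraph{Using the growth of the noise.} Let $Q_j=q_{j-k}+\dots+q_{j-1}$. On a subspace of codimension at most $Q_j$, the $k$ inequalities $N_{i+1}\ge\frac32N_i$, for $j-k\le i<j$, all hold as quadratic forms. On that subspace,
\[
M_j\ge\frac\theta{\theta_0}N_j\ge\frac\theta{\theta_0}\Big(\frac32\Big)^kN_{j-k}\ge\frac4{\delta^2}M_{j-k}.
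\]
Moreover $M_j\succeq M_{j-k}$ everywhere. The middle term of~\eqref{eq:three} is thus at most $Q_j\log(4/\delta^2)$.

For the last term, note that $\log^+(\mu/\lambda)-\log^+(\mu/2)$ is nonnegative, and is at least $\log\frac{1+3\delta}{1+2\delta}\ge\delta/2$ when $\mu>1+3\delta$. We obtain
\[
\Phi_j\le\iota_j+Q_j\log\frac4{\delta^2}+\Phi_{j-k}-\frac\delta2\,n_{j-k}.
\]
Sum the bounds on $\Phi_j$ over $0\le j\le J+k$, cancel the terms $\Phi_j$ with $j\le J$, and drop the other $\Phi_j$, which are nonnegative. By Lemmas~\ref{lem:profile}(c) and~\ref{lem:growth},
\[
\frac\delta2\sum_{j\le J}n_j\le2kb\log2+17kb\log\frac4{\delta^2}.
\]
This holds for every $J$, and $k\le C\log(\theta_0/(\delta\theta))$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

We first prove the following claim. \emph{If $G\preceq FF^\top$ has at most $r$ positive eigenvalues, then $G\preceq FPF^\top$ for some projector $P$ of rank at most $r$ whose range lies in the row space of $F$.}

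For $\epsilon>0$, let $Y=FF^\top+\epsilon I$ and $X_\epsilon=Y^{1/2}(Y^{-1/2}GY^{-1/2})_+Y^{1/2}$, where $(\cdot)_+$ is the positive part. Then $X_\epsilon\succeq0$ has rank at most $r$, and $G\preceq X_\epsilon\preceq Y$. A limit point $X\succeq0$ as $\epsilon\to0$ has rank at most $r$ and satisfies $G\preceq X\preceq FF^\top$. Hence $X=FQF^\top$, where $Q=F^+X(F^+)^\top$ and $0\preceq Q\preceq I$. The projector onto the range of $Q$ proves the claim.

Now suppose that $r_j$ of the values $\kappa_1,\dots,\kappa_S$ come from level $j$. Let $\Delta_j$ be the spectral part of $G_j$ formed by its other positive eigenvalues. Set $E_0=\Delta_0$ and $E_{j+1}=\T_jE_j+\Delta_{j+1}$. By~\eqref{eq:cons}, $\mathcal E(E)\le\sum_{i>S}\kappa_i$. The operator $G_j'=G_j-E_j$ has at most $r_j$ positive eigenvalues. Also $G_0'\preceq\Sigma_0$ and $G'_{j+1}\preceq\T_jG_j'$.

We construct $P_j$ of rank at most $r_j$ with $H_jP_jH_j^\top\succeq G_j'$. For $j=0$, apply the claim with $F=H_0$. Given $P_j$, apply it with $F=H_{j+1}(P_j\oplus P_j)$, which satisfies $FF^\top=\T_j(H_jP_jH_j^\top)\succeq G'_{j+1}$. The row space of $F$ lies in the range of $P_j\oplus P_j$, so~\eqref{eq:nested} holds and $FP_{j+1}=H_{j+1}P_{j+1}$. The resulting pyramid has loss at most $\mathcal E(\Sigma-G')=\mathcal E(\Sigma-G)+\mathcal E(E)$. \qed

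\section{Upper Bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Call a centered variable $\zeta$ \emph{strictly sub-Gaussian} if $\E e^{a\zeta}\le e^{a^2\E\zeta^2/2}$ for all real $a$. This implies $\E\zeta^4\le3(\E\zeta^2)^2$. The class contains centered Gaussian and uniform variables, and is closed under independent linear combinations. The proof uses only that the input coordinates are i.i.d., strictly sub-Gaussian, and of variance~$1$.

We first analyze one epoch with unbounded integers. The operations at time $0$ depend only on the seed, and are performed as part of the first step.

\paragraph{Loss.} Each operation replaces its arguments by mutually uncorrelated linear functions of those arguments and of fresh independent variables. By induction, the vector being processed, the coordinates $s_i$ currently stored, and all discarded vectors are pairwise uncorrelated. This justifies the covariances stated in the recursion.

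Every chain of calls ends in $\Run_0$, which leaves no remainder. Hence at the end of each step,
\[
h_t+o_t=\sum(\text{stored vectors})+\sum(\text{discarded vectors}),
\]
where each vector is shifted by its age. For $t<T$, the error $y_t-\hat y_t$ is the first entry of the second sum. At time $T$ nothing is stored, because $X_J=0$. Also $\E\|h_T\|^2\le\E\|h_T+o_T\|^2$, because $h_T$ is centered and independent of the seed. Each entry of a discarded vector $e$ therefore contributes at most once to
\begin{equation}\label{eq:epoch}
\E\Big[\sum_{t<T}\|y_t-\hat y_t\|^2+\|h_T\|^2\Big]\le\sum_{e\text{ discarded}}\E\|e\|^2 .
\end{equation}

A call of $\Run_0$ discards energy at most $n\tr\Delta_0+(n+1)r_0\sigma_0$. Apart from its subcalls, a call of $\Run_{j+1}$ discards at most $(n+1)\tr\Delta_{j+1}+(n+3)r_j\sigma_j$. There are $T/(n2^j)$ calls of $\Run_j$. By~\eqref{eq:budget}, the right side of~\eqref{eq:epoch} is at most
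\[
T\Big[\Big(1+\frac1n\Big)L+\frac{4\theta S}n\Big]=T\Big(1+\frac5n\Big)L .
\]

\paragraph{Memory.} At most one call per level is active at any time, so the number $D$ of stored integers is at most $(2n+4)S$. A split from $X'$ to $X$ at precision $\sigma$ has
\[
\sum_i\log\mu_i=\ld(X'/\sigma)-\ld(X/\sigma).
\]
Let $\Psi_j=\ld(X_j/(2^j\theta))$ and $\gamma_j=2^{-j}\tr\Delta_j/\theta$, so that $\sum_j\gamma_j\le S$. Since $n+1=2^k$,
\[
\T_{j,n+1}X_j=X_{j+k}+\sum_{i=1}^k\T_{j+i,2^{k-i}}\Delta_{j+i}.
\]
This operator has rank at most $(n+1)r_j$, and $2^{j+k}\theta/\sigma_j=n(n+1)$. By~\eqref{eq:ld}, each of the two splits of $\Run_{j+1}$ has
\[
\sum_i\log\mu_i\le(n+1)r_j\log\big(n(n+1)\big)+\sum_{i=1}^k\gamma_{j+i}+\Psi_{j+k}-\Psi_j .
\]
The $\Psi_j$ are nonnegative and vanish for $j\ge J$, so these bounds sum over $j$ to $O(nkS)$.

For level $0$, the inequality $X_j\preceq X_{j+1}+\Delta_{j+1}$ and~\eqref{eq:ld} give $\Psi_j\le r_j\log2+\gamma_{j+1}+\Psi_{j+1}$. Thus $\Psi_0\le2S$, and each of the $n+1$ splits of $\Run_0$ contributes at most $2S+r_0\log n$. At every time, the stored coordinates therefore satisfy $\sum_i\log\mu_i=O(nkS)$.

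Encode each integer $q$ by a prefix code of length $2\log_2(1+|q|)+O(1)$. Let $\tilde s_i=s_i/\sqrt{\mu_i}$. Since $|q_i|\le|s_i|+1$, the total length is $O(nkS+\|\tilde s\|^2)$.

\paragraph{Overflow.} The vector $\tilde s\in\R^D$ has identity covariance and is a linear function of independent strictly sub-Gaussian variables. So $\E e^{\langle a,\tilde s\rangle}\le e^{\|a\|^2/2}$. Averaging over $a\sim\mathcal N(0,I/2)$ gives $\E e^{\|\tilde s\|^2/4}\le2^{D/2}$. Recall that $T\le n2^S$. For a large enough $C$, a union bound shows that $\|\tilde s\|^2\le CnS$ throughout the epoch, except with probability at most $4^{-S}/(3n^2)$.

Allocate $O(nkS)$ bits accordingly. If the code does not fit, raise the flag and output $0$ until the epoch ends. By Cauchy--Schwarz and~\eqref{eq:depth}, this adds at most $2^{-S}\|d\|^2/n\le L/n$ to the loss of each step. The left side of~\eqref{eq:epoch} is now at most $T(1+6/n)L\le T(1+\eta)L$.

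\paragraph{Removing the seed and the clock.} Fix a seed for which this last bound holds, and use it in every epoch. The contribution of earlier epochs to $y_t$ is centered and independent of the current epoch. Its energy is accounted for by the terms $\|h_T\|^2$ in~\eqref{eq:epoch}, which also cover the zero outputs at the ends of epochs. The long-run loss is therefore at most $(1+\eta)L$. A counter modulo $T$ takes $O(S+k)$ further bits and makes the model time-invariant. \qed

\section{Autoregressive Inputs}\label{app:AR}

In both proofs we obtain loss $(1+O(\eta))L$ and then rescale $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:lowerAR}]
The pair $(x_t,u_t)$ is a recurrent state driven by $\varepsilon$, and the target filter is $\tilde d$. Define $W_j$ for this state as in Lemma~\ref{lem:profile}. The proofs of (a) and (b) are unchanged. In (c), omit lag $0$ from the most recent interval, and replace the entropy bound by
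\[
I\big(\varepsilon_{(0,t-1]};x_t,u_t\mid\xi\big)\le b\log2+\tfrac12\log\tfrac1{1-\rho^2}.
\]
Now replace $W_j$ by $(1-\epsilon)W_j+\epsilon I\succeq W_j$, with $\epsilon=\eta L/\|\tilde d\|^2$. Property (a) persists, and (b) holds with $(1+\eta)L$. The Schur complement of the new $W_j$ onto lag $0$ is at least $\epsilon$, so restoring that lag costs at most $\log(1/\epsilon)$ for each $j<k$. Thus (c) holds with $b+O(\beta)$ in place of $b$. The rest of the proof of Theorem~\ref{thm:lower} uses only (a)--(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upperAR}]
Let $\epsilon=\eta^2L/\|\tilde d\|^2$. Keep a dithered rounding of $u_{t-1}$ with error variance $\epsilon(1-\rho^2)$. From it and $u_t$, the model computes $\varepsilon_t+\zeta_t$. Here the $\zeta_t$ are i.i.d., centered, uniform, independent of $\varepsilon$, and of variance at most $\epsilon$. After normalization, this sequence is a valid input for Appendix~\ref{app:upper}. We thus approximate $\tilde d*(\varepsilon+\zeta)$ with loss at most $(1+\epsilon)(1+\eta)L$. The term $\tilde d*\zeta$ has mean square at most $\eta^2L$, so the triangle inequality gives loss $(1+O(\eta))L$.

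Give the extra integer $O(\beta+\log T)$ bits. If it overflows, output $0$ for the rest of the epoch in which it is needed. By Chebyshev's inequality this happens with probability at most $(\eta L/\|\tilde d\|^2)^2$ per epoch, which adds $O(\eta L)$ to the loss.
\end{proof}

\section{Examples}\label{app:examples}

By Theorem~\ref{thm:main} with $\eta=1/2$, it suffices to bound $\Size_d(3L/2)$ from below and $\Size_d(2L/3)$ from above. For lower bounds we use~\eqref{eq:depth} and $\|D_j(I-P_j)\|_F^2\ge\sum_{i>r_j}\sigma_i(D_j)^2$. For upper bounds we use Lemma~\ref{lem:round} with $G=\Sigma$: if we select $S$ of the numbers $2^{-j}\sigma_i(H_j)^2$, some pyramid of size at most $S$ has loss at most the sum of the others.

\subsection{Proof of Corollary~\ref{cor:window}}

(i) A pyramid with loss at most $3/4$ satisfies $\sum_{j<J}2^{-j-1}\|D_jP_j\|_F^2\ge1/4$. We have $\sigma_1(D_j)^2\le\|d\|_1^2\le w$, and $D_j=0$ unless $2^{j+1}>K$. Hence $Sw/K\ge1/4$ and $2^S\ge2^J>K$.

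(ii) Let $N=K+w$. For a vector $f$, extended by zeros, put $F(x)=\sum_{0\le i<x}f_i$. Up to sign,
\[
(H_jf)_a=w^{-1/2}\big(F(N-a)-F(N-a-w)\big).
\]

\emph{Upper bound.} The matrix $H_j$ has $n_j=\min(2^j,N)$ nonzero columns. For $1\le i\le n_j$, split them into $i$ intervals of length at most $2n_j/i$. If $f$ sums to zero on each interval, then $\|F\|\le(2n_j/i)\|f\|$. So $\sigma_{i+1}(H_j)^2\le16n_j^2/(wi^2)$ for all $i\ge1$. The number of values $2^{-j}\sigma_{i+1}(H_j)^2$ above $x$ is then at most
\[
\sum_j4n_j2^{-j/2}(wx)^{-1/2}\le C\sqrt{N/(wx)} .
\]
After selecting the largest $O(N/(wL))$ of these values, the rest sum to at most $L/3$. We also select $2^{-j}\sigma_1(H_j)^2\le2^{-j}w$ whenever $2^j\le6w/L$, which leaves at most $L/3$. The total size is $O(N/(wL)+\log N)$.

\emph{Lower bound.} At most a fraction $2^J/N$ of the energy of $d$ lies at lags below $2^J$. So~\eqref{eq:depth} forces $2^J\ge N/4$, and $S\ge1$. With (i), this proves the bound for $L\ge1/1204$.

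For smaller $L$, let $\tau=\lceil600wL\rceil$, so that $\tau\le602wL\le w/2$. Choose at least $N/(16\tau)$ disjoint intervals of length $2\tau$ in $[0,N)$, each inside a cell $[2lw,(2l+1)w)$ with $l$ an integer. To each interval attach the vector equal to $1$ on its first half and $-1$ on its second half. For $f$ in the span of these vectors, $F$ is a combination of disjoint tents and $\|F\|^2\ge\tau^2\|f\|^2/3$. Also $F$ and its shift by $w$ have disjoint supports. At the level with $N\le2^j<2N$, it follows that $\|D_jf\|^2\ge\tau^2\|f\|^2/(3w)$. If $S\le N/(32\tau)$, the loss is at least
\[
\frac1{4N}\cdot\frac N{32\tau}\cdot\frac{\tau^2}{3w}=\frac\tau{384w}>\frac32L .
\]
Hence $S\ge cN/(wL)$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

(i) Each $H_j$ has rank one, and the projectors onto the row spaces satisfy~\eqref{eq:nested}. So the best pyramid of size $J$ has loss exactly $2^{-J}\tr\Sigma_J=(1-a^{2^{J+1}})/x$, where $x=2^J(1-a^2)$. This lies between $1/(1+x)$ and $1/x$, which gives the claim.

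(ii) In this proof, constants may depend on $\alpha$. We use the representation $d_i=\Gamma(\alpha)^{-1}\int_0^\infty e^{-(i+1)s}s^{\alpha-1}ds$, which shows that each $D_j$ is positive definite.

\emph{Upper bound.} Let $J=\lceil C\log(1/L)\rceil$. Since $2^{-j}\tr\Sigma_j\le C2^{-cj}$, the levels $j\ge J$ contribute $O(2^{-cJ})$ in total. For $j<J$, the rows of $H_j$ beyond the first $2^J$ have squared Frobenius norm $O(2^j2^{-cJ})$. The first $2^J$ rows form a submatrix of $D_J$. By \citet{bt2017}, a real positive definite Hankel matrix of order $n\ge2$ satisfies $\sigma_i\le Ce^{-ci/\log n}\sigma_1$. As $\sigma_1(D_J)\le2^J$, selecting $O(J^2)$ singular values at each level $j<J$ leaves a total of $O(J2^{-cJ})\le2L/3$. The size is $O(J^3)$.

\emph{Lower bound.} Let $h\ge1$ be an integer. Put $x_1=1/2$, and for $l<h^2$ let $x_{l+1}$ be the least element of $\mathbb N+1/2$ that is at least $e^{1/h}x_l$. Then $x_l\le h^2e^h<2^{3h}$. So $Q_\alpha=((x_l+x_{l'})^{-\alpha})_{l,l'\le h^2}$ is a principal submatrix of $D_j$ for every $j\ge3h$. Cauchy's determinant formula gives
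\[
(Q_1^{-1})_{ll}=2x_l\prod_{l'\ne l}\Big(\frac{x_l+x_{l'}}{x_l-x_{l'}}\Big)^2\le2x_l\prod_{i\ge1}\coth^4\frac i{2h}\le2x_le^{\pi^2h},
\]
where we used $\int_0^\infty\log\coth(s/2)\,ds=\pi^2/4$. Taking the trace yields $Q_1\succeq e^{-Ch}I$.

Next, $Q_\alpha=\Gamma(\alpha)^{-1}\int_0^\infty v(s)v(s)^\top s^{\alpha-1}ds$, where $v_l(s)=e^{-x_ls}$ and $\|v(s)\|^2\le h^2e^{-s}$. Restricting the integral to $[\epsilon,1/\epsilon]$ gives $Q_\alpha\succeq c\,\epsilon^{|\alpha-1|}(Q_1-2h^2\epsilon I)$. With $\epsilon=e^{-C'h}$ for a large enough $C'$, we get $Q_\alpha\succeq e^{-C''h}I$.

A pyramid of size less than $h^3$ has $r_j<h^2$ for some $j\in[3h,4h)$. Its loss is then at least $2^{-4h}e^{-2C''h}$. For $h=\lfloor c\log(1/L)\rfloor$ and small $L$, this exceeds $3L/2$. \qed

\end{document}
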